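# A short proof that cascade equilibria always exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narayanan (2022) studies a bandit game with public actions and private payoffs. His main result says that cascade equilibria exist when the prior is common and the parameters satisfy an inequality. I give a short, self-contained proof that does not need the inequality. The incentive constraints reduce to one comparison, made by a lone agent who is about to receive her last piece of outside news. The same argument gives existence for arbitrary heterogeneous priors, a question that Narayanan left open.

## 1 Introduction

A firm that is testing a new technology can often see whether its rivals are still testing it, but cannot see their results. A natural pattern of behaviour is for each firm to give up at a set date unless it has had a success, and to return if a rival carries on past its own date. Narayanan (2022) calls a weak perfect Bayesian equilibrium with this outcome a *cascade equilibrium*. In the notation of Section 2, his main result (his Proposition 1) says that one exists under a common prior if

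$$
\frac{E_1}{E_0}\ \ge\ \frac{1-\pi}{\delta+\pi-(1-\pi)\left(1+\frac{\delta\pi}{1-\delta}\right)}. \tag{1}
$$

His Proposition 2 extends this to priors near a generic common prior.

The purpose of (1) is to bound what an agent gains by pausing and learning from the others. I avoid this estimate. Suppose that the first departure from the planned actions makes everyone else take the risky action forever. An agent who departs then learns nothing from the others after today, while an agent who complies is free to ignore them after today. So it is enough that each planned action be optimal for someone who will be alone from tomorrow on. The sign of one explicit expression decides this.

This proves Narayanan's result with the same equilibrium concept and without (1). For heterogeneous priors, only the choice of the stopping dates changes.

**Background and related literature:** Strategic experimentation goes back to Bolton and Harris (1999). Rosenberg, Solan and Vieille (2007) study private payoffs with irreversible stopping. Heidhues, Rady and Strack (2015) study private payoffs with cheap talk, and their equilibria already use off-path certainty that the state is good.

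The closest work is Renault, Solan and Vieille (2025), who consider two players with a common prior moving alternately. Their Section 5.1 gives a Nash equilibrium in which both explore as long as a lone agent would, and an observed deviation triggers the risky action forever. Their Section 5.2.1 modifies it into a sequential equilibrium, using optimistic beliefs, a delayed start and an exchange of roles. My common-prior profile is the $n$-agent, simultaneous-move version of their Nash profile, with beliefs of the same optimistic kind. The threshold in Lemma 1 also appears, for another purpose, in their Section 6.1.2. What I add is the reduction of the whole equilibrium check to that threshold, a short derivation of it, and the construction for arbitrary priors.

Brânzei and Peres (2019) use the single-agent value as a lower bound on equilibrium payoffs. Barnea, Schlisselberg and Mansour (2026) sustain exploration by withholding information from deviators, in a model with verifiable messages.

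## 2 Model

At each date $t=1,2,\dots$, each of $n$ agents chooses the risky action $r$ or the safe action $s$. Choices are simultaneous and publicly observed, and payoffs are private. The safe action pays $0$. The risky action yields a *success* $X_h>0$ or a *failure* $X_l<0$. Given the common state $\theta\in\{0,1\}$, draws are independent and succeed with probability $\theta\pi$. Put

$$
\lambda=1-\pi,\qquad E_1=\pi X_h+\lambda X_l,\qquad E_0=-X_l,
$$

and assume $E_1>0$. The payoff at date $t$ has weight $(1-\delta)\delta^{t-1}$, where $0\le\delta<1$. Agent $i$ has the commonly known prior $q_i\in(0,1)$ on $\theta=1$. (A common prior of $0$ or $1$ is trivial: nobody starts, or nobody stops.) I take $\pi<1$ and treat the boundary case $\pi=1$ in the Appendix.

In a *weak perfect Bayesian equilibrium*, each agent's strategy is optimal at each of her information sets given her belief there. That belief must follow from her prior by Bayes' rule at every information set reached with positive probability.

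**Definition 1** (Narayanan, 2022). A *cascade equilibrium* is a weak perfect Bayesian equilibrium with cutoffs $\tau_1,\dots,\tau_n\ge1$ such that, on the equilibrium path:

1. agent $i$ plays $r$ before $\tau_i$;
2. if all agents with earlier cutoffs have switched to $s$, agent $i$ switches at $\tau_i$ exactly when she has had no success;
3. if an agent $j$ does not switch at $\tau_j$, everyone plays $r$ from $\tau_j+1$ on.

I describe a belief $p$ by its odds $x=p/(1-p)$, and I divide expected payoffs by $1-p$. A policy is then worth $x$ times its payoff in state $1$, plus its payoff in state $0$. Let $V(x)\ge0$ be the value of an agent who is alone. Every policy has a nonnegative expected payoff in state $1$, so $V$ is nondecreasing.

Now give this agent one outside signal, which arrives after today's action. In state $1$ it brings good news with probability $1-\gamma$, independently of her draws. In state $0$ it never does. Her two actions today, each followed by optimal play, are worth

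$$
\begin{aligned}
Q_s&=\delta\big[(1-\gamma)xE_1+V(\gamma x)\big],\\
Q_r&=(1-\delta)(xE_1-E_0)+\delta\big[(1-\lambda\gamma)xE_1+V(\lambda\gamma x)\big].
\end{aligned}
$$

**Lemma 1.** *The difference $Q_r-Q_s$ has the same sign as*

$$
G(x,\gamma)=(1-\delta)(xE_1-E_0)+\delta\pi\gamma xE_1 .
$$

*Proof.* Put $y=\gamma x$. Then $Q_r-Q_s=G(x,\gamma)-\delta[V(y)-V(\lambda y)]$. If $V(y)=0$, the bracket vanishes. If $V(y)>0$, the Bellman equation $V(y)=\max\{\delta V(y),\ G(y,1)+\delta V(\lambda y)\}$ is attained by its second term, so

$$
G(x,\gamma)\ \ge\ G(y,1)\ =\ V(y)-\delta V(\lambda y)\ >\ \delta[V(y)-V(\lambda y)]\ \ge\ 0 .
$$

In that case $G(x,\gamma)$ and $Q_r-Q_s$ are both positive. ∎

The case $\gamma=1$ is the usual single-agent rule: explore while $G(x,1)>0$.

## 3 Equilibrium exploration

### 3.1 Existence of cascade equilibria

Cutoffs $\tau_1,\dots,\tau_n$ define a *schedule*, in which agent $i$ plays $r$ before $\tau_i$ and $s$ from $\tau_i$ on. Any other action is a *departure*. For each agent and date, let

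- $x_i(t)$ be $i$'s odds given that her own scheduled draws before $t$ failed, and so did all scheduled draws of the other agents $j$ with $\tau_j<t$;
- $\gamma_i(t)$ be the probability, in state $1$, that all scheduled draws of the other agents $j$ with $\tau_j=t$ fail.

**Proposition 1.** *With a common prior, a cascade equilibrium exists for all parameter values, and in particular under (1).*

*Proof.* **Cutoffs.** Let $x$ be the prior odds. Give everyone the single-agent cutoff $\tau$, the first date with $G(\lambda^{\tau-1}x,1)\le0$. It is finite because $G(0,1)<0$. For $t<\tau$ we have $x_i(t)=\lambda^{t-1}x$ and $\gamma_i(t)=1$. For $t\ge\tau$ we have $x_i(t)\le\lambda^{\tau-1}x$. Since $G$ is nondecreasing in both arguments,

$$
G\big(x_i(t),\gamma_i(t)\big)>0\iff t<\tau_i\qquad\text{for all } i,t. \tag{2}
$$

The rest of the proof uses nothing about the priors or the cutoffs except (2).

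**Strategies and beliefs.** Call an agent *convinced* if she has had a success, or if another agent departed on the first date on which anyone did. There are three kinds of information set.

- (a) She is convinced. She plays $r$.
- (b) She is not convinced and there has been a departure, so she alone departed first. She follows the single-agent rule.
- (c) She is not convinced and nobody has departed. She follows the schedule.

Each agent uses Bayes' rule, taking her own actions as given, whenever her observations are compatible with the others' strategies. In (a) this gives probability one to $\theta=1$, because an agent who follows her strategy departs first only after a success. Incompatible observations can occur only in (a) and (b). In (a), the agent then holds any belief concentrated on $\theta=1$, which is possible since $\pi<1$. In (b), she updates as if the others' actions after her first departure carried no information.

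On the path of play, the first departure occurs when a successful agent reaches her cutoff, and everyone is convinced from the next date on. The outcome is therefore that of Definition 1.

**Optimality.** In (a), playing $r$ forever is optimal. In (b), all the others are convinced and will play $r$ whatever happens, so the single-agent rule is optimal.

In (c), at date $t$, the others with $\tau_j<t$ have disclosed that they had no success, and the rest have disclosed nothing. So agent $i$ has odds $x_i(t)$. Another agent departs today exactly when her cutoff is $t$ and she has had a success. Today's actions are thus the signal of Lemma 1, with $\gamma=\gamma_i(t)$.

If $i$ departs, she learns nothing from the others after today, so she gets at most the $Q$-value of the unscheduled action. If she complies, she can secure the $Q$-value of the scheduled action by ignoring the others after today. By (2) and Lemma 1, the second value is at least the first.

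Hence her strategy always picks a maximizer in the Bellman equation of her best-response problem. Iterating that equation shows that the strategy is optimal, since payoffs are bounded and $\delta<1$. ∎

With different priors, agents may stop at different dates, and one agent's stopping may prompt another's. Cutoffs that satisfy (2) can still be found by assigning them in chronological order.

**Proposition 2.** *A cascade equilibrium exists for every profile of priors and all parameter values.*

*Proof.* It suffices to find finite cutoffs satisfying (2). Allow infinite cutoffs for the moment, and put $N_i(t)=\sum_{j\ne i:\,\tau_j<t}(\tau_j-1)$. The quantity in (2) equals

$$
H_i(t)=\frac{q_iE_1}{1-q_i}\,\lambda^{\min(t,\tau_i)-1}\Big[(1-\delta)\lambda^{N_i(t)}+\delta\pi\lambda^{N_i(t+1)}\Big]-(1-\delta)E_0 .
$$

It is nonincreasing in $t$, and it is eventually negative if $\tau_i=\infty$.

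Start with all cutoffs infinite and repeat the following step $n$ times. Among the pairs $(j,d)$ with $\tau_j=\infty$ and $H_j(d)\le0$, choose one with the smallest $d$, and set $\tau_j=d$.

A step changes no $H_i(t)$ with $t<d$. So the chosen dates are nondecreasing, and the inequalities $H_j(t)>0$ for $t<\tau_j$ survive to the end. A step also leaves $H_j(d)$ unchanged and raises no $H_i(t)$ with $i\ne j$. So the inequalities $H_j(\tau_j)\le0$ survive as well. Monotonicity in $t$ now gives (2). ∎

Note that $H_i(1)$ does not depend on the cutoffs. Every agent who would start exploring alone therefore also does so in this equilibrium.

### 3.2 Comparison to the original proof

Narayanan lets every agent apply the single-agent rule to her current belief, and reads an early stop as evidence of failure. A deviator may then go on learning from the others. His proof treats three ranges of beliefs separately and invokes (1) to bound this learning in one of them. Nearby priors need a further continuity argument. The proof above makes one comparison at all scheduled dates and never evaluates an equilibrium continuation payoff.

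The change of strategies also repairs a gap. The original proof asserts that an agent taking her last draw faces single-agent incentives. But the others' coming disclosures reduce the value of that draw. Renault, Solan and Vieille (2025, Remark 1) observe a similar effect with public payoffs.

**Example 1.** Let $n=2$, $\delta=\pi=1/2$, $X_h=9$ and $X_l=-1$. Then $E_1=4$ and $E_0=1$, and (1) reads $4\ge2$. The single-agent threshold belief is $1/7$. Take the common prior $q=3/20$, which one failure lowers to $3/37<1/7$. In Narayanan's profile both agents draw once and disclose the result at date 2. Each has expected payoff

$$
(1-\delta)\big(qE_1-(1-q)E_0\big)+\delta q\pi E_1+\delta^2q\lambda\pi E_1=\tfrac1{16}.
$$

An agent could instead play $s$ twice and then copy the other's date-2 action forever. This yields $\delta^2q\pi E_1=3/40>1/16$. So that profile is not an equilibrium, although Proposition 1 supports the same outcome.

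## 4 Discussion

**Off-path beliefs:** An agent who sees another depart first concludes that the state is good, even if the other has never explored. Definition 1 permits this, whereas sequential equilibrium does not.

Some such belief is unavoidable for the symmetric outcome that Narayanan describes. In Example 1, suppose agent 1 plays $s$ at date 1 and agent 2 infers nothing from it. After a failure, agent 2 has belief $p=3/37$. Playing $r$ then earns her at most $pE_1-(1-\delta)(1-p)E_0=-5/37$, even if she learns the state immediately afterwards. So she plays $r$ at date 2 exactly when she has succeeded, and agent 1's deviation remains profitable.

**Stronger solution concepts:** A sequential equilibrium version of Proposition 1 would therefore have to allow other outcomes, such as unequal cutoffs. I do not know whether it holds for all parameters and any number of agents.

## Appendix: Fully revealing draws

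When $\pi=1$, one draw reveals the state, and both propositions can be checked directly. Let $x_i$ be agent $i$'s prior odds, so that drawing is worth $g_i=x_iE_1-(1-\delta)E_0$. Let $K=\{i:g_i\ge\delta^2x_iE_1\}$. If this set is empty but some $g_i$ is positive, let $K$ instead consist of one such agent.

Until someone has drawn, the members of $K$ play $r$ and the others play $s$. An agent who has drawn plays the best action for the state. Suppose the first draw occurs at date $d$. An agent who has not drawn plays $r$ at $d+1$ exactly when $g_i>\delta x_iE_1$. If she has still not drawn by $d+2$, she infers the state from the date-$(d+1)$ action of the lowest-numbered agent who drew at $d$, and acts accordingly. These continuations are optimal, since waiting at $d+1$ is worth $\delta x_iE_1$.

It remains to check one-shot deviations before the first draw. If another agent is about to draw, waiting is worth $\delta\max\{g_i,\delta x_iE_1\}$, so drawing is optimal exactly when $g_i\ge\delta^2x_iE_1$. If $K=\{i\}$, then $g_i\ge0$ and waiting gives her $\delta g_i\le g_i$. If $K$ is empty, every $g_i\le0$. No deviation is profitable, and the outcome is a cascade with cutoff $2$ in $K$ and cutoff $1$ outside it. ∎
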